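# Optimizing Shallow ReLU Networks Is Hard Already in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a shallow ReLU network is known to be NP-hard for inputs in the plane, but the case of a single input has remained open. That case is also the classical problem of fitting a continuous piecewise linear curve with a given number of knots. We show that it is NP-complete for the squared and absolute losses, and NP-hard for the $\ell_p$ loss for every rational $p\ge1$. We further show that it is W[1]-hard with respect to the number $m$ of hidden units. Under the Exponential Time Hypothesis, the exponent of the $N^{O(m)}$ search over the activation patterns of $N$ examples is optimal up to a constant factor. These results persist when all output weights are positive, so they also apply to univariate max-affine regression. Our reductions store numbers in the positions of knots and let continuity add them up. For the squared loss, we group the knots into triples whose unwanted interactions cancel exactly.

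## 1 Introduction

Empirical risk minimization (ERM) is the basic computational task behind neural network training. For a shallow ReLU network, it can be solved by enumerating the activation patterns of the hidden units and solving a convex program for each one (Arora et al., 2018). The first hardness results for this task needed the input dimension $d$ to grow (Goel et al., 2021; Froese et al., 2022). Froese and Hertrich (2023) then proved NP-hardness for $d=2$, leaving the case $d=1$ open.

The remaining case is much older than its formulation in terms of networks. A network with one input computes a continuous piecewise linear function with at most one knot per unit. Least squares fitting of such functions goes back at least to Hudson (1966).

There are good reasons to expect an efficient algorithm. Dynamic programming solves the problem when continuity is dropped (Bellman, 1961). The version with a bound on the maximum error is solvable in polynomial time (Hakimi and Schmeichel, 1991). The squared and absolute losses admit fully polynomial approximation schemes (Aronov et al., 2006).

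We show that exact optimization is nevertheless hard. Our datasets confine each knot to a tiny cluster of examples, so that choosing an activation pattern amounts to choosing a number from a list. Each linear piece then acts as a lever that passes a running sum to the next knot. This suffices for the absolute loss.

The squared loss requires a further idea. Every example now resists displacement, and the interaction between two knots depends on how far apart they are. We move knots in groups of three, with displacements proportional to a row of a certain tridiagonal matrix. The large part of such a move has no effect outside its group, and the small part can be tuned freely.

Our contributions are the following.

- We prove that ERM with one input is NP-complete for the squared and absolute losses, even with distinct inputs. It is NP-hard for every rational exponent $p\ge1$.
- We prove W[1]-hardness in the width and a lower bound that matches the enumeration of activation patterns up to a constant factor in the exponent.
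- We extend hardness to max-affine regression, to a penalty on the number of knots, and to knots restricted to the inputs.

## 2 Empirical Risk Minimization in One Dimension

Let $\phi(x)=\max\{x,0\}$. A shallow network with $m$ units and its loss on a dataset $\{(x_i,y_i)\}_{i=1}^N\subseteq\mathbb Q^2$ are
$$f(x)=\sum_{j=1}^m v_j\,\phi(\alpha_jx+\beta_j),\qquad L_p(f)=\sum_{i=1}^N|f(x_i)-y_i|^p.$$
The problem $\mathrm{ERM}_p$ takes a dataset, a width $m$ and a rational threshold $\gamma$. It asks whether some network satisfies $L_p(f)\le\gamma$. Numbers are written in binary.

We work with two function classes:

- $\mathcal P_m$ contains all continuous piecewise affine functions on $\mathbb R$ with at most $m$ knots, meaning points where the slope changes.
- $\mathcal C_m$ contains the convex networks $\sum_{j=1}^m v_j\phi(x-\tau_j)$ with all $v_j>0$.

The networks with $m$ units lie between $\mathcal C_m$ and $\mathcal P_m$. This remains true with an output bias or a linear skip connection. It is also true of the maxima of $m+1$ affine functions.

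Each unit is active on a prefix or a suffix of the sorted inputs, so it has at most $2N$ activation patterns. Fix its pattern and the sign of $v_j$, and absorb $|v_j|$ into the first layer. For $p\in\{1,2\}$, what remains is a linear or convex quadratic program. This gives the algorithm of Arora et al. (2018), which here solves at most $(4N)^m$ programs. It also places $\mathrm{ERM}_1$ and $\mathrm{ERM}_2$ in NP. We may assume $m\le N$ for this purpose, because $N$ units can realize any function on the inputs.

We reduce from the following problem.

**List Sum.** Given $h$ integer lists $(a_{i,0},\dots,a_{i,q-1})$ of length $q\ge2$ and an integer $b$, decide whether $\sum_{i=1}^h a_{i,o_i}=b$ for some indices $o_1,\dots,o_h$.

The case $q=2$ contains Subset Sum.

## 3 Clusters and Anchors

**Inputs.** Our reductions share one arrangement of inputs. It depends on positive integers $k,M$ and finite sets $Z_1,\dots,Z_k\subseteq\mathbb Q$, whose elements we call *options*. Each $Z_j$ has minimum $0$, and consecutive options are at least $1$ apart. Let $T_j$ consist of the options in $Z_j$ and the *midpoints* between consecutive options.

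Let $H$ be a large integer and put $K=H^4$. There are three kinds of inputs:

- two *guards*, at $-4$ and $-2$;
- an *anchor* at each $i\in\{0,2k+2\}\cup\{1,3,\dots,2k+1\}$, consisting of the $M$ points $i+l/K$ with $l=0,\dots,M-1$;
- a *cluster* for each $j=1,\dots,k$, consisting of the points $2j+t/K$ with $t\in T_j$.

The width will be $m=k+1$. The labels will be close to the function
$$F(x)=2K\phi(x+1)+2K\sum_{j=1}^k\phi(x-2j).$$

**Scales.** We always choose $H$ last. Let $U\ge2$ be an integer bounding $N$ and the absolute values of all numbers chosen before $H$. In the construction and its analysis, $O(\cdot)$ hides a factor bounded by a fixed polynomial in $U$. We take $H$ to be a sufficiently large fixed power of $U$. Then the inputs are distinct, each $O(1/H)$ error below is less than $1/4$, and all numbers have polynomial bit length.

**Residuals.** Let $w=(w_0,\dots,w_{k+1})$ and $s=(s_1,\dots,s_k)$ be real vectors, and set $s_0=s_{k+1}=0$. Define a function on the anchors and clusters by
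$$
E_{w,s}=\begin{cases}
w_0&\text{on the anchor at }0,\\
\tfrac12(w_j-s_j+w_{j+1}+s_{j+1})&\text{on the anchor at }2j+1,\\
w_j+|t-s_j|-|t|&\text{at the cluster point }2j+t/K,\\
w_{k+1}&\text{on the anchor at }2k+2.
\end{cases}\tag{1}
$$
Informally, $w_j$ raises the $j$-th cluster's knot and $s_j$ shifts it sideways. Every reasonable fit is described in this way.

**Lemma 1.**

*(a) Suppose $f\in\mathcal P_{k+1}$ and $f-F=O(H)$ at all integer inputs. Then there are $w,s=O(H)$ such that, on $[0,\infty)$,*
$$f(x)=\text{affine}+\sum_{j=1}^k\mu_j|x-\tau_j|,\qquad \mu_j=K+O(H),\qquad\tau_j=2j+s_j/K,\tag{2}$$
*and, on all anchors and clusters,*
$$f-F=E_{w,s}+O(H^{-2}).\tag{3}$$

*(b) For any $w,s=O(1)$, some $f\in\mathcal C_{k+1}$ vanishes at the guards and satisfies (2) and (3).*

*Proof sketch.* Second differences force a knot into each of $k+1$ disjoint intervals, which exhausts the budget. The knots near the clusters all bend upward. Their contributions to the small second differences at the anchors therefore cannot cancel, and each must lie very near its cluster. Appendix A contains the full proof.

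## 4 Hardness of Optimization

All of our results come from one reduction theorem.

**Theorem 1.** *Fix a rational $p\ge1$. A List Sum instance with $h$ lists can be mapped in polynomial time to a dataset, a width $m\le3h+1$ and a threshold $\gamma$ with the following properties.*

1. *If the instance is solvable, some $f\in\mathcal C_m$ has $L_p(f)<\gamma$.*
2. *Otherwise, every $f\in\mathcal P_m$ has $L_p(f)>\gamma$.*

*For $p\in\{1,2\}$, the inputs are distinct.*

We begin with $p=1$, where the lever mechanism is easiest to see, and then turn to $p=2$. Appendix D derives the other exponents from $p=2$.

### 4.1 Absolute Loss

Take $k=h$ and $M=2$. Let $Z_j$ be the set of numbers $(-1)^ja_{j,o}$, translated to have minimum $0$. For a suitably shifted integer $b'$, the instance asks whether
$$\sum_j(-1)^js_j=b'\qquad\text{for some }s_j\in Z_j.$$

Put $\zeta=2(-1)^kb'$. Label the option points by $F-H$, the midpoints by $F+H$, and the last anchor by $F+\zeta$. Label all other inputs by $F$. Define
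$$C=H\sum_j|T_j|-\zeta/2,\qquad\gamma=C+\tfrac12.$$

Suppose $f\in\mathcal P_{k+1}$ has $L_1(f)\le\gamma$. Since $\gamma=O(H)$, Lemma 1(a) applies. The loss is at least $H+(f-F)$ at an option point and at least $H-(f-F)$ at a midpoint. We also have
$$\sum_{t\in Z_j}(|t-s|-|t|)-\sum_{t\in T_j\setminus Z_j}(|t-s|-|t|)=\operatorname{dist}(s,Z_j).$$
Indeed, both sides vanish at $0$, start with slope $-1$, and reverse slope at each point of $T_j$. Up to an error $O(H^{-2})$, cluster $j$ therefore costs at least
$$H|T_j|+w_j+\operatorname{dist}(s_j,Z_j).$$

Let $e_j$ be the value of $E_{w,s}$ on the anchor at $2j+1$, and put $w'=w_{k+1}-\zeta$. Summing (1) with constant and alternating signs gives
$$\sum_{j=1}^kw_j=\sum_{j=0}^ke_j-\frac{w_0+w'+\zeta}{2},\qquad
\sum_{j=1}^k(-1)^js_j-b'=\frac{w_0+(-1)^kw'}2-\sum_{j=0}^k(-1)^je_j.\tag{4}$$
Write $S=|w_0|+|w'|+\sum_j|e_j|$. The anchors cost $2S+O(H^{-2})$. Applying the two identities in turn yields
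$$
\begin{aligned}
L_1(f)&\ge C+\sum_j\operatorname{dist}(s_j,Z_j)+S-O(H^{-2})\\
&\ge C+\sum_j\operatorname{dist}(s_j,Z_j)+\Big|\sum_j(-1)^js_j-b'\Big|-O(H^{-2}).
\end{aligned}
$$
If the instance is unsolvable, rounding each $s_j$ to its nearest option shows that this is at least $C+1-O(H^{-2})$. This contradicts $L_1(f)\le\gamma$.

Conversely, let $s$ be a solution. Set $w_0=0$ and choose $w_1,\dots,w_{k+1}$ successively so that every $e_j$ vanishes. Then $w'=0$ by (4). The network from Lemma 1(b) has $|f-F|\le H$ at all inputs, so the bounds for the cluster points are equalities. Its loss is $C+O(H^{-2})<\gamma$. This proves Theorem 1 for $p=1$.

### 4.2 Squared Loss

#### 4.2.1 Restricting the Knots

Suppose every $Z_j$ has $q$ elements, so every cluster has $n=2q-1$ points. Let $\mathbf e_0,\dots,\mathbf e_k$ be the standard basis of $\mathbb R^{k+1}$. Define
$$g_j(s)=\frac1n\sum_{t\in T_j}(|t-s|-|t|),\qquad
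\psi_j(s)=(s-g_j(s))\,\mathbf e_{j-1}-(s+g_j(s))\,\mathbf e_j.$$
For a vector $s$, put $z(s)=\sum_j\psi_j(s_j)$.

Let $J$ be the symmetric tridiagonal matrix indexed by $0,\dots,k$ whose entries next to the diagonal are $1$. Its first and last diagonal entries are $1+5n/M$, and its other diagonal entries are
$$\kappa=2+4n/M.$$
Diagonal dominance gives $J\succeq(4n/M)I$. For arbitrary *costs* $c_j:Z_j\to\mathbb Q$, define
$$\Psi(s)=z(s)^TJ^{-1}z(s)+\sum_jc_j(s_j),\qquad\Psi^*=\min_{s\in Z_1\times\dots\times Z_k}\Psi(s).$$

**Lemma 2.** *We can compute labels and a number $C$, in time polynomial in $N$ and the bit length of the options and costs, such that:*

1. *every $f\in\mathcal P_{k+1}$ has $L_2(f)\ge C+n\Psi^*-\frac14$;*
2. *some $f\in\mathcal C_{k+1}$ has $L_2(f)\le C+n\Psi^*+\frac14$.*

*Proof sketch.* Minimizing $\|E_{w,s}\|^2$ over $w$ produces the quadratic form. Perturbing the labels by the slope jumps of a piecewise linear function $R$ adds $\sum_j\mu_jR(\tau_j)$ to the loss. We let $R$ encode the costs at the options and rise steeply away from them. See Appendix B.

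#### 4.2.2 Cancellation in Triples

The costs control every term of $\Psi$ that depends on a single knot. It remains to control the interactions between knots.

**Lemma 3.** *Given a List Sum instance, set $k=3h$. In polynomial time we can choose $M$, bounded by a polynomial in $h$ and $q$, together with option sets of size $q$ and costs, so that $\Psi^*=0$ if the instance is solvable and $\Psi^*\ge1$ otherwise.*

*Proof sketch.* Each list receives three consecutive clusters, whose options are spaced approximately in the ratio $1:\kappa:1$. When all three use the same index, the main part of their contribution to $z$ is $J$ times a vector supported inside the triple. This part does not interact with other triples. Small corrections make the interaction of any two triples equal the product of their selected list entries. The costs then complete the square $(\sum_i a_{i,o_i}-b)^2$. Separating the scales of the triples makes any disagreement within a triple expensive. See Appendix C.

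Combine the two lemmas and take $\gamma=C+\frac12$. A solvable instance admits loss at most $\gamma-\frac14$, while an unsolvable one forces loss at least $\gamma+\frac14$. This proves Theorem 1 for $p=2$.

### 4.3 Consequences for Optimization

**Theorem 2.** *For every rational $p\ge1$, the following hold.*

1. *$\mathrm{ERM}_p$ is NP-hard. It is NP-complete for $p\in\{1,2\}$.*
2. *$\mathrm{ERM}_p$ is W[1]-hard with parameter $m$.*
3. *Unless the Exponential Time Hypothesis (ETH) fails, no algorithm solves instances of bit length $\ell$ in time $t(m)\,\ell^{o(m)}$, for any function $t$.*

*The hardness statements hold for every family of function classes between $\mathcal C_m$ and $\mathcal P_m$.*

In particular, they hold for linear splines with free knots and for univariate max-affine regression. Two variants common in statistics are hard as well.

**Corollary 3.** *Least squares fitting of a continuous piecewise linear function remains NP-hard if the knots must be inputs, if the bound on their number is replaced by a given penalty per knot, or if both changes are made.*

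Appendix E proves both statements.

## 5 Related Work

Goel et al. (2021) prove hardness of ReLU training in growing dimension, and Froese et al. (2022) prove W[1]-hardness with respect to that dimension. The closest work is Froese and Hertrich (2023), whose NP-hardness result uses two inputs and zero training error. They also show that exact fitting by a convex network is fixed-parameter tractable in the dimension and width together. Theorem 2 shows that this tractability does not extend to positive error, even in dimension one, unless FPT equals W[1]. With two inputs and two outputs, training is $\exists\mathbb R$-complete (Bertschinger et al., 2023).

For piecewise linear regression, Hudson (1966) studies exact fitting by examining the possible locations of knots relative to the data. Fearnhead et al. (2019) give an exact dynamic program with pruning for the penalized problem. Magnani and Boyd (2009) give a heuristic for convex fits. Our results complement the approximation schemes of Aronov et al. (2006): unless P equals NP, their dependence on $1/\varepsilon$ cannot be made polynomial in $\log(1/\varepsilon)$.

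Several ingredients of our proofs are classical. The product form of the inverse of a tridiagonal matrix appears in Gantmacher and Krein (2002). Badics and Boros (1998) prove NP-hardness for quadratic objectives with such product coefficients. Twice integrated residuals, like our function $R$, certify optimality in convex regression (Groeneboom et al., 2001). The use of strict convexity to avoid arithmetic progressions is due to Behrend (1946). The lower bounds for List Sum are versions of known bounds for $k$-SUM (Downey and Fellows, 1995; Pătraşcu and Williams, 2010).

## 6 Conclusion

We showed that shallow ReLU optimization is NP-hard with a single input, which settles the last fixed dimension. Under ETH, searching over activation patterns is essentially optimal even though each unit has only linearly many patterns.

Our reductions use exponentially close inputs and numbers with polynomially many bits. The known approximation schemes show that some need for high precision is unavoidable. Our proofs do not cover equally spaced inputs, and we leave the exact complexity of that case open.

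## References

- B. Aronov, T. Asano, N. Katoh, K. Mehlhorn and T. Tokuyama. Polyline fitting of planar points under min-sum criteria. *Int. J. Comput. Geom. Appl.*, 2006.
- R. Arora, A. Basu, P. Mianjy and A. Mukherjee. Understanding deep neural networks with rectified linear units. *ICLR*, 2018.
- T. Badics and E. Boros. Minimization of half-products. *Math. Oper. Res.*, 1998.
- F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- R. Bellman. On the approximation of curves by line segments using dynamic programming. *Commun. ACM*, 1961.
- D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow and S. Weber. Training fully connected neural networks is $\exists\mathbb R$-complete. *NeurIPS*, 2023.
- R. Downey and M. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comput. Sci.*, 1995.
- P. Fearnhead, R. Maidstone and A. Letchford. Detecting changes in slope with an $L_0$ penalty. *J. Comput. Graph. Stat.*, 2019.
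- V. Froese and C. Hertrich. Training neural networks is NP-hard in fixed dimension. *NeurIPS*, 2023.
- V. Froese, C. Hertrich and R. Niedermeier. The computational complexity of ReLU network training parameterized by data dimensionality. *JAIR*, 2022.
- F. Gantmacher and M. Krein. *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*. AMS Chelsea, revised edition, 2002.
- S. Goel, A. Klivans, P. Manurangsi and D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.
- P. Groeneboom, G. Jongbloed and J. Wellner. Estimation of a convex function: Characterizations and asymptotic theory. *Ann. Statist.*, 2001.
- S. Hakimi and E. Schmeichel. Fitting polygonal functions to a set of points in the plane. *CVGIP: Graph. Models Image Process.*, 1991.
- D. Hudson. Fitting segmented curves whose join points have to be estimated. *JASA*, 1966.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
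- A. Magnani and S. Boyd. Convex piecewise-linear fitting. *Optim. Eng.*, 2009.
- M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.

## Appendix A: Proof of Lemma 1

### A.1 Location of the Knots

Let $f$ be as in part (a). The second difference of $F$ is $2K$ on the triple $(-4,-2,0)$ and on each triple $(2j-1,2j,2j+1)$. The corresponding second differences of $f$ are $2K+O(H)\ne0$. Hence $f$ has a knot in $(-4,0)$ and in each $(2j-1,2j+1)$.

These $k+1$ intervals are disjoint, so each contains exactly one knot and there are no others. On $[0,\infty)$ we may thus write
$$f=\text{affine}+\sum_j\mu_j|x-\tau_j|,\qquad\tau_j=2j+\xi_j,\quad|\xi_j|<1.$$

The second difference of $|x-\tau|$ on $(i-1,i,i+1)$ equals $2\phi(1-|\tau-i|)$. At $i=2j$, this gives
$$\mu_j(1-|\xi_j|)=K+O(H),$$
so $\mu_j>0$. At $i=2j+1$, where the second difference of $F$ vanishes, it gives
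$$\mu_j\phi(\xi_j)+\mu_{j+1}\phi(-\xi_{j+1})=O(H)\qquad(0\le j\le k).$$
Terms with index $0$ or $k+1$ are omitted. All terms are nonnegative, so $\mu_j|\xi_j|=O(H)$. It follows that $\mu_j=K+O(H)$ and $s_j:=K\xi_j=O(H)$. This proves (2).

### A.2 Form of the Residuals

On $[0,\infty)$ we have $F=\text{affine}+K\sum_j|x-2j|$. Let $\theta$ be the affine part of $f$ minus that of $F$, plus $\sum_j(\mu_j-K)|x-2j|$. Then
$$f(x)-F(x)=\theta(x)+K\sum_l\big(|x-\tau_l|-|x-2l|\big)+O(H^2/K).\tag{5}$$
After multiplication by $K$, the $l$-th summand equals $s_l$ at inputs to the left of cluster $l$ and $-s_l$ at inputs to its right. At the cluster point $2l+t/K$, it equals $|t-s_l|-|t|$.

Equation (5) shows that $\theta=O(H)$ at $0,1,\dots,2k+2$. Its slopes are therefore $O(H)$. Replacing the argument of $\theta$ by the nearest integer changes its value by $O(H/K)$ at any anchor or cluster point.

For $0\le j\le k+1$, put
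$$\sigma_j=\sum_{l>j}s_l-\sum_{l<j}s_l,\qquad w_j=\theta(2j)+\sigma_j.$$
Then (5) gives (3) on the clusters and the two end anchors. On the anchor at $2j+1$, it does so because
$$\theta(2j+1)=\frac{\theta(2j)+\theta(2j+2)}2,\qquad
\sum_{l>j}s_l-\sum_{l\le j}s_l=\sigma_j-s_j=\sigma_{j+1}+s_{j+1}.$$

### A.3 Realization by a Network

Given $w,s=O(1)$, let $\theta$ be the continuous piecewise affine function with knots among $2,4,\dots,2k$ and values $\theta(2j)=w_j-\sigma_j$. Write $\theta=\text{affine}+\sum_j\nu_j|x-2j|$. All its coefficients are $O(1)$.

Define $f$ on $[0,\infty)$ by (2), taking $\mu_j=K+\nu_j$ and adding the affine parts of $F$ and $\theta$. The calculation in A.2 gives (3).

The first piece of $f$ is an affine function $f_0$ whose coefficients differ from those of $2K(x+1)$ by $O(1)$. It has positive slope and a root in $(-2,0)$. Thus
$$\phi(f_0(x))+\sum_j2\mu_j\phi(x-\tau_j)$$
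belongs to $\mathcal C_{k+1}$, agrees with $f$ on $[0,\infty)$, and vanishes at the guards. ∎

## Appendix B: Proof of Lemma 2

### B.1 Eliminating the Heights

For $0\le i\le2k+2$, let $\rho_i$ be the mean of $E_{w,s}$ over the anchor or cluster at $i$. Let $W$ be the diagonal matrix of their sizes, which are $M$ for anchors and $n$ for clusters. Then
$$\|E_{w,s}\|^2=\rho^TW\rho+\sum_jV_j(s_j),\qquad V_j(s)=\sum_{t\in T_j}\big(|t-s|-|t|-g_j(s)\big)^2.$$

Define $G$ by $(G\rho)_j=2\rho_{2j+1}-\rho_{2j}-\rho_{2j+2}$ for $0\le j\le k$. Equation (1) gives $G\rho=z(s)$. As $w$ varies, the even coordinates of $\rho$ take arbitrary values, so $\rho$ ranges over all solutions of this system.

The minimum of $\rho^TW\rho$ subject to $G\rho=z$ is $z^T(GW^{-1}G^T)^{-1}z$. Direct multiplication gives $GW^{-1}G^T=J/n$. Hence
$$Q(s):=\min_w\|E_{w,s}\|^2=n\,z(s)^TJ^{-1}z(s)+\sum_jV_j(s_j).$$

Choose a constant $c_0$ so that $\tilde c_j=nc_j-V_j+c_0$ is nonnegative on $Z_j$ for every $j$. These values are fixed before $H$ and are bounded by $U$. For vectors of options,
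$$Q(s)+\sum_j\tilde c_j(s_j)=n\Psi(s)+kc_0.\tag{6}$$

### B.2 Choice of Labels

Let $R$ vanish outside $(0,2k+2)$. Inside, let it interpolate linearly between zero at the endpoints and the following values:

- $\tilde c_j(t)/K$ at $2j+t/K$, for each option $t\in Z_j$;
- $H/K$ at each cluster point that comes from a midpoint;
- $H$ at each of $1,3,\dots,2k+1$.

All knots of $R$ are inputs. Since options are at least $1$ apart, its slopes are $O(H)$.

Consider the rescaled function $s\mapsto KR(2j+s/K)$. From an option toward an adjacent midpoint, it rises at rate at least $(H-U)/(U/2)$. From an extreme option toward the adjacent anchor, it rises at rate at least $(HK-U)/K$. Both rates are at least $H/U$. If $|s|\le K$ and $s'$ is a nearest option, we therefore have
$$KR(2j+s/K)\ge\tilde c_j(s')+\frac HU|s-s'|.\tag{7}$$

At each input $x$, let $r_x$ be $-\frac14$ times the slope jump of $R$. Assign the label $F(x)+r_x$. We have $r_x=O(H)$, and compact support of $R$ gives
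$$\sum_xr_x=\sum_xr_xx=0,\qquad\sum_xr_x|x-\tau|=-\tfrac12R(\tau).$$
Put $C_0=\|r\|^2+2\langle r,F\rangle$, with norms and inner products taken over the inputs. Then $C_0=\|r\|^2-\sum_j\tilde c_j(0)=O(H^2)$. For any $f$ of the form (2), expanding the square gives
$$L_2(f)=C_0+\|f-F\|^2+\sum_j\mu_jR(\tau_j).\tag{8}$$
We set $C=C_0+kc_0$.

### B.3 Lower Bound

It suffices to consider $f\in\mathcal P_{k+1}$ with $L_2(f)\le C+n\Psi^*=C_0+O(1)$. Such an $f$ is within $O(H)$ of $F$ at every input, so Lemma 1(a) applies.

We have $R(\tau_j)=O(H^2/K)$. Replacing $\mu_j$ by $K$ in (8) thus costs $O(H^3/K)=O(1/H)$. Since $E_{w,s}=O(H)$, equation (3) gives $\|f-F\|^2\ge Q(s)-O(1/H)$. Let $s'$ be a vector of nearest options. By (7),
$$L_2(f)\ge C_0+Q(s)+\sum_j\tilde c_j(s'_j)+\frac HU\|s-s'\|_1-O(1/H).$$

The terms $Q$ and $\tilde c_j$ are nonnegative, so $\|s-s'\|_1=O(1/H)$. Each $g_j$ is $1$-Lipschitz and $\|J^{-1}\|_2\le M/(4n)$. Hence $Q$ is $O(1)$-Lipschitz within distance $1$ of $s'$, and $Q(s)=Q(s')+O(1/H)$. Equation (6) now gives
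$$L_2(f)\ge C+n\Psi^*-O(1/H).$$

### B.4 Upper Bound

Let $s$ minimize $\Psi$, and let $w$ attain $Q(s)$. Since $s=O(1)$ and $Q(s)=O(1)$, equation (1) gives $w=O(1)$. Take the network from Lemma 1(b). It has no error at the guards, and $KR(\tau_j)=\tilde c_j(s_j)$. By (3), (6) and (8), its loss is $C+n\Psi^*+O(1/H)$. ∎

## Appendix C: Proof of Lemma 3

By translating the lists and the target, assume $a_{i,0}=0$ for all $i$. Set
$$k=3h,\qquad P=2q^3,\qquad M=37(4k+6)nP^2.$$
This determines $J$. Triple $i$ consists of clusters $3i-2$, $3i-1$ and $3i$.

### C.1 Linear Algebra of the Options

Write the options of cluster $j$, still to be chosen, as $0=s_{j,0}<\dots<s_{j,q-1}$. Move $s$ from $s_{j,o}$ to $s_{j,o+1}$. Its distance to $2o+1$ points of $T_j$ increases by the length of the move, and its distance to $n-2o-2$ points decreases by that length. Its distance to the intervening midpoint is unchanged. Therefore
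$$\psi_j(s_{j,o+1})-\psi_j(s_{j,o})=(s_{j,o+1}-s_{j,o})\,\chi_{j,o},\tag{9}$$
where
$$\chi_{j,o}=(1-\lambda_o)\mathbf e_{j-1}-(1+\lambda_o)\mathbf e_j,\qquad\lambda_o=\frac{4o+3-n}{n}\in(-1,1).$$
These vectors do not depend on the options, and $\|\chi_{j,o}\|_1=2$. For $2\le j\le k-1$, the definition of $J$ gives the cancellation identity
$$\chi_{j-1,o}+\kappa\chi_{j,o}+\chi_{j+1,o}=J\chi_{j,o}.\tag{10}$$

Define $A\in\mathbb Q^{k+1}$ by $A_0=1$ and $(JA)_0=\dots=(JA)_{k-1}=0$. Let $B=J^{-1}\mathbf e_0$. Then
$$(J^{-1})_{l,l'}=A_lB_{l'}\qquad(l\le l').\tag{11}$$
To see this, note that column $l'$ of $J^{-1}$ satisfies rows $0,\dots,l'-1$ of $Jx=0$. Its entries through index $l'$ are thus proportional to $A$. Its first entry is $B_{l'}$ by symmetry.

The vector $JA$ is a nonzero multiple of $\mathbf e_k$, while $JB=\mathbf e_0$. So $A$ and $B$ are linearly independent, and both are orthogonal to the vector in (10).

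Fix a middle cluster $j=3i-1$ and an index $o\le q-2$. We claim that there are unique rationals $\delta_{i,o},\delta'_{i,o}$ with
$$\langle X,\ \delta_{i,o}\chi_{j,o}+\delta'_{i,o}\chi_{j+1,o}\rangle=a_{i,o+1}-a_{i,o}\qquad\text{for }X\in\{A,B\}.\tag{12}$$
Otherwise, some nonzero combination $X$ of $A$ and $B$ is orthogonal to both $\chi_{j,o}$ and $\chi_{j+1,o}$. Since $|\lambda_o|<1$, the entries $X_{j-1},X_j,X_{j+1}$ are then positive multiples of one another. But
$$X_{l-1}+\kappa X_l+X_{l+1}=0\qquad(0<l<k).$$
The equation at $l=j$ forces those three entries to vanish. The other equations then force $X=0$, a contradiction.

### C.2 Choice of Options

For $0\le o<q$, let $\pi(o)=o+2qo^2$. This is an increasing sequence of integers in $[0,P]$, and
$$\pi(o_1)+\pi(o_3)=2\pi(o_2)\quad\Longrightarrow\quad o_1=o_2=o_3.\tag{13}$$
Indeed, reduction modulo $2q$ gives $o_1+o_3=2o_2$. Then $o_1^2+o_3^2=2o_2^2$, and strict convexity gives equality of the indices.

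Put
$$D=1+\sum_{i,o}\big(|\delta_{i,o}|+|\delta'_{i,o}|\big),\qquad\Lambda_i=MD(8P)^i.$$
These scales satisfy
$$D+2P\sum_{l<i}\Lambda_l\le\Lambda_i/2.\tag{14}$$
In the three clusters of triple $i$, define the gaps between options $o$ and $o+1$ to be
$$\Lambda_i\big(\pi(o+1)-\pi(o)\big)\,(1,\kappa,1)+(0,\delta_{i,o},\delta'_{i,o}).\tag{15}$$
Every gap is at least $\Lambda_1-D\ge1$. All these numbers can be computed in polynomial time.

### C.3 Matched Triples

Call a triple *matched* if its three clusters use the same option index $o$. Let $z^{i,o}$ be the contribution of such a triple to $z$. It is supported on $\{3i-3,\dots,3i\}$. Since $\psi_j(0)=0$, equations (9), (10) and (15) give
$$z^{i,o}=\Lambda_iJ\omega^{i,o}+\epsilon^{i,o},\tag{16}$$
where
$$\omega^{i,o}=\sum_{o'<o}\big(\pi(o'+1)-\pi(o')\big)\chi_{3i-1,o'},\qquad
\epsilon^{i,o}=\sum_{o'<o}\big(\delta_{i,o'}\chi_{3i-1,o'}+\delta'_{i,o'}\chi_{3i,o'}\big).$$
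The vector $\omega^{i,o}$ is supported on $\{3i-2,3i-1\}$ and has $\ell_1$ norm at most $2P$. For any indices $o_i$, we also have $\sum_i\|\epsilon^{i,o_i}\|_1\le2D$.

The first term of (16) is orthogonal to $A$ and $B$. Telescoping (12) therefore gives
$$\langle A,z^{i,o}\rangle=\langle B,z^{i,o}\rangle=a_{i,o}.$$
If $i<i'$, every index in the support of $z^{i,o}$ is at most every index in the support of $z^{i',o'}$. By (11),
$$(z^{i,o})^TJ^{-1}z^{i',o'}=a_{i,o}\,a_{i',o'}.$$

Give cost zero to the options of the outer clusters of each triple. Give option $o$ of the middle cluster of triple $i$ the cost
$$a_{i,o}^2-2b\,a_{i,o}+\frac{b^2}h-(z^{i,o})^TJ^{-1}z^{i,o}.$$
If all triples are matched, with indices $o_1,\dots,o_h$, we obtain
$$\Psi(s)=\Big(\sum_ia_{i,o_i}-b\Big)^2.\tag{17}$$

### C.4 Unmatched Triples

It remains to show that $\Psi(s)\ge1$ if some triple is unmatched. Let $i$ be the last unmatched triple, with indices $(o_1,o_2,o_3)$. Form $s^*$ by giving every outer cluster the index of its middle cluster. Put $\Delta=z(s)-z(s^*)$. The costs of $s$ and $s^*$ agree, so
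$$\Psi(s)=\Psi(s^*)+2\Delta^TJ^{-1}z(s^*)+\Delta^TJ^{-1}\Delta.\tag{18}$$
The first term is nonnegative by (17).

**The second term.** Only outer clusters in triples $1,\dots,i$ have changed. By (14) and (15),
$$\|s-s^*\|_1\le2P\Lambda_i+\Lambda_i/2\le3P\Lambda_i.$$
Equation (9) gives $\|\Delta\|_1\le6P\Lambda_i$. Moreover, $\Delta$ is supported on indices at most $3i$.

The vectors $\omega$ of different triples have disjoint supports, and those of later triples vanish on these indices. By (16), the entries of $J^{-1}z(s^*)$ on these indices have absolute value at most
$$2P\Lambda_i+2D\|J^{-1}\|_2\le2P\Lambda_i+MD\le3P\Lambda_i.$$
The second term of (18) is therefore at least $-36P^2\Lambda_i^2$.

**The third term.** Let $u=(1,-1,1,\dots)\in\mathbb R^{k+1}$. Direct calculation gives
$$\langle u,\psi_j(s)\rangle=2(-1)^{j-1}s,\qquad u^TJu=\frac{(4k+6)n}{M}=\frac1{37P^2}.$$
The two outer clusters of a triple have the same parity. Equations (13), (14) and (15) thus imply
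$$|\langle u,\Delta\rangle|\ge2\Big(\Lambda_i\,|\pi(o_1)+\pi(o_3)-2\pi(o_2)|-\frac{\Lambda_i}2\Big)\ge\Lambda_i.$$
By the Cauchy–Schwarz inequality,
$$\Delta^TJ^{-1}\Delta\ge\frac{\langle u,\Delta\rangle^2}{u^TJu}\ge37P^2\Lambda_i^2.$$

Substituting into (18) gives $\Psi(s)\ge P^2\Lambda_i^2\ge1$. Together with (17), this proves the lemma. ∎

## Appendix D: Proof of Theorem 1 for Other Exponents

Fix a rational $p>1$. Start from the squared loss instance of Section 4.2, with its $N$ examples and threshold $\gamma$. Replace each example $(x,y)$ by $(x,y-Y)$ and $(x,y+Y)$. A residual $u=f(x)-y$ now costs
$$|Y+u|^p+|Y-u|^p=2Y^p+p(p-1)Y^{p-2}\ell_Y(u),$$
where this equation defines $\ell_Y$.

The function $\ell_Y$ is even and convex and vanishes at zero. It is therefore nonnegative and nondecreasing in $|u|$. Taylor's theorem gives a constant $C_p$ with
$$|\ell_Y(u)-u^2|\le C_pu^4/Y^2\qquad(|u|\le Y/2).$$
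Choose an integer $Y$ of polynomial bit length so that $|\ell_Y(u)-u^2|\le1/(8N)$ whenever $u^2\le|\gamma|+1$. Take it to be a perfect power for which $Y^p$ is rational.

For a solvable instance, the convex network has $\sum\ell_Y\le\gamma-\frac18$. For an unsolvable instance, consider any $f\in\mathcal P_m$. If all residuals satisfy $u^2\le|\gamma|+1$, then $\sum\ell_Y\ge\gamma+\frac18$. Otherwise, monotonicity shows that one term alone exceeds $\gamma$. The threshold $2NY^p+p(p-1)Y^{p-2}\gamma$ separates the two cases. ∎

## Appendix E: Proofs for Section 4.3

### E.1 Proof of Theorem 2

Theorem 1 is a valid reduction for every class between $\mathcal C_m$ and $\mathcal P_m$. Applying it to Subset Sum proves NP-hardness. Membership in NP for $p\in\{1,2\}$ was shown in Section 2.

For the second statement, we use the W[1]-hardness of finding a clique of size $r$ (Downey and Fellows, 1995). Let the vertices be $1,\dots,V$. Work in base $2V$, with one digit position for each ordered pair $(i,j)$ of distinct elements of $\{1,\dots,r\}$. Create the following lists.

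- For each $i$, include one entry per vertex $v$, with digit $v$ in every position $(i,j)$.
- For each $i<j$, include one entry per ordered pair $(v,v')$ of adjacent vertices, with digit $-v$ in position $(i,j)$ and digit $-v'$ in position $(j,i)$.

Pad the lists by repetition and set $b=0$. Every digit sum has absolute value below $V$, so the total vanishes exactly when all digit sums vanish. This is possible exactly when the graph has a clique of size $r$. There are $r+\binom r2$ lists, so Theorem 1 gives a parameterized reduction.

For the third statement, combine the sparsification lemma (Impagliazzo et al., 2001) with the standard reduction from 3-SAT to Subset Sum. Under ETH, these give an $\varepsilon>0$ such that Subset Sum with $\nu$ items, each of bit length linear in $\nu$, cannot be solved in time $2^{\varepsilon\nu}\operatorname{poly}(\nu)$.

Split the items into $h$ nearly equal groups and list the subset sums of each group. For fixed $h$, Theorem 1 produces an instance with $m\le3h+1$ in time $2^{c\nu/h}\operatorname{poly}(\nu)$, where $c$ does not depend on $h$. An algorithm with exponent $o(m)$ would solve it in time $2^{\nu\cdot o(h)/h}\operatorname{poly}(\nu)$. A sufficiently large fixed $h$ gives a contradiction. ∎

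### E.2 Proof of Corollary 3

Use the squared loss dataset. Its guards serve only to account for the knot in $(-4,0)$. If we delete them and use $\mathcal P_k$ in place of $\mathcal P_{k+1}$, the lower bound is unchanged. For the upper bound, extend the first piece $f_0$ affinely to the left. The remaining knots are option points, which are inputs. This proves hardness when the knots must be inputs.

Now take either version of the dataset, with its knot budget $m$, and charge $H^3$ per knot. Use the threshold $\gamma+mH^3$. Since $\gamma=O(H^2)$, a function with more than $m$ knots exceeds this threshold through its penalty alone.

A function with fewer than $m$ knots is affine across one of the triples in A.1. The labels on that triple have second difference $2K+O(H)$, so one residual has absolute value at least $K/4$. Its loss is at least $H^8/16$, which also exceeds the threshold. The threshold can therefore be met only with exactly $m$ knots and loss at most $\gamma$, and this is possible exactly when the List Sum instance is solvable. ∎
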